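# Optimizing properties of linearly coupled steepest descent systems. An exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the system $\dot x+\partial\Phi(x)+Ax+By\ni0$, $\dot y+Cx+Dy=0$, with $m$ auxiliary variables $y$, constant real coefficients and $D$ invertible. It contains the inertial system with geometric damping. We determine all the coefficients for which the trajectories are minimizing and weakly convergent, in every Hilbert space and for every closed proper convex $\Phi$ having a minimizer. The answer consists of two algebraic conditions and a frequency inequality. For these coefficients and functions, the gap in the values, the velocity and a subgradient are all $o(1/t)$, with $O(1/t)$ bounds independent of $\Phi$ and of the dimension. Given the algebraic conditions, testing one-dimensional quadratics is enough when $m\le3$, but not when $m\ge4$.

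**Keywords:** convex minimization, subgradient flows, Hessian-driven damping, Zames–Falb multipliers, convergence rates.

## 1. Introduction

Given a real Hilbert space $H$, write $\Gamma_0(H)$ for the set of proper, convex, lower semicontinuous functions on $H$. For $\Phi\in\Gamma_0(H)$ we are concerned with

$$(\mathcal P)\qquad \inf\{\Phi(x):x\in H\},\qquad S=\operatorname{argmin}\Phi .$$

Attouch, Bolte and Redont (2002) approached $(\mathcal P)$ through the system

$$\text{(ESD)}\qquad \dot x+b^{-2}\partial\Phi(x)+a(ax+by)\ni0,\qquad \dot y+b(ax+by)=0,$$

where $b\neq0$. For smooth $\Phi$ and $a\ne0$, this is a first-order form of

$$\text{(DIN)}\qquad \ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$$

with $\alpha\beta>1$. Their Theorem 2.1 shows that $\Phi(x(t))\to\inf\Phi$, that trajectories converge weakly if $S\ne\emptyset$, and that they converge strongly if $\Phi$ is even. The proof rests on (ESD) being the subgradient flow of a convex function of $(x,y)$.

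We drop this structure and ask exactly which linear couplings have the same properties. Consider the linearly coupled descent

$$\text{(LCD)}\qquad\begin{cases}\dot x+\partial\Phi(x)+Ax+By\ni0\\ \dot y+Cx+Dy=0,\end{cases}\qquad L=\begin{pmatrix}A&B\\C&D\end{pmatrix}.$$

Here $y\in H^m$, and the real $(m+1)\times(m+1)$ matrix $L$ acts on $X=(x,y)\in H^{m+1}$. Our only standing assumption is that the $m\times m$ block $D$ is invertible, which corresponds to $b\ne0$.

Theorem 2.1 below gives a necessary and sufficient condition on $L$ for the three conclusions to hold for all $H$ and $\Phi$. It also strengthens them: the speed never grows by more than a fixed factor, and if $S\ne\emptyset$, both $\Phi(x(t))-\min\Phi$ and $|\dot X(t)|$ are $o(1/t)$. Theorem 5.1 reduces the condition to a Routh–Hurwitz test when $m\le3$, and shows that this bound on $m$ is optimal.

For (DIN), weak convergence for all $\alpha,\beta>0$ is due to Alvarez et al. (2002). Nonsmooth potentials were treated by Attouch, Maingé and Redont (2012). For the rate $o(1/t)$ of the values along the heavy ball, see Attouch et al. (2025). The $O(1/t)$ bound on the speed is classical for subgradient flows (Brézis, 1973), hence for (ESD). We have not found it in the literature for (DIN) with $\alpha\beta<1$.

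Our frequency condition uses the multipliers of O'Shea (1967) and Zames and Falb (1968), with a Popov term. Such tools give sufficient conditions for the convergence of optimization methods (see Lessard, Recht and Packard, 2016, and, without strong convexity, Fazlyab et al., 2018).

The closest converse results are in discrete time. Kharitenko and Scherer (2022) proved that, for a stable linear part, multipliers characterize input-output stability uniform in the dimension. Pasechnyuk-Vilensky and Takáč (2026) obtained an exact criterion for the heavy ball method on smooth strongly convex functions. From these works we borrow the idea of turning a separating measure into a rotating trajectory. Our setting is different: time is continuous, $L$ is singular, and $\Phi$ need not be smooth, strongly convex or bounded below. Moreover, necessity is derived from the mere convergence of each trajectory, with no uniformity assumed.

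## 2. From (ESD) to general linear couplings

Since (LCD) is a Lipschitz perturbation of a subgradient flow, the following facts are known (Brézis, 1973, Ch. III, in particular Prop. 3.3, Lemma 3.3, Th. 3.17 and Prop. 3.12).

**PROPOSITION 2.1** *For $X(0)\in\overline{\operatorname{dom}\Phi}\times H^m$ there is a unique continuous $X:[0,+\infty[\to H^{m+1}$, locally Lipschitz on $]0,+\infty[$, which satisfies (LCD) almost everywhere.*

*At every $t>0$ its right derivative, written $\dot X(t)$, exists and is the element of least norm of $-\partial\Phi(x(t))\times\{0\}-LX(t)$. Thus*
$$g(t):=-\dot x(t)-Ax(t)-By(t)\in\partial\Phi(x(t)).$$
*The function $\Phi\circ x$ is locally absolutely continuous on $]0,+\infty[$, with derivative $\langle g,\dot x\rangle$. For two trajectories $X,X'$ and $0<s\le t$,*
$$|X(t)-X'(t)|\le e^{\|L\|(t-s)}|X(s)-X'(s)|,\qquad|\dot X(t)|\le e^{\|L\|(t-s)}|\dot X(s)|.\tag{1}$$
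*If $x(0)\in\operatorname{dom}\partial\Phi$, all this holds on $[0,+\infty[$.*

In the last case we call the trajectory *regular*. Every trajectory becomes regular after a positive shift of time.

**DEFINITION 2.1** *The matrix $L$ is optimizing if, for every $H$, every $\Phi\in\Gamma_0(H)$ with $S\ne\emptyset$ and every trajectory, $\Phi(x(t))\to\min\Phi$ and $X(t)$ converges weakly as $t\to+\infty$.*

The algebraic part of the criterion is

**(H1)** *The eigenvalues of $D$ have positive real parts, and $A=BD^{-1}C$.*

Under (H1), set $h=D^{-1}C$ and $w=y+hx$. Then
$$\dot x+Bw+g=0,\qquad\dot w+Dw=h\dot x,\qquad\dot y=-Dw.\tag{2}$$
In particular $|\dot X|$, $|\dot x|+|w|$ and $|g|+|w|$ are equivalent, with constants depending only on $L$. The equilibria are the points $X_z=(z,-hz)$, $z\in S$, and $LX_z=0$. Define
$$W(s)=1+B(sI+D)^{-1}h=\frac{P(s)}{Q(s)},\qquad Q(s)=\det(sI+D).$$

The polynomials $P,Q$ are monic of degree $m$, and $Q$ is Hurwitz, meaning that its roots have negative real parts. Every such real pair comes from some $L$: take $-D$ in companion form. For smooth $\Phi$, eliminating $w$ gives an inertial equation of order $m+1$,
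$$P\Big(\frac d{dt}\Big)\dot x+Q\Big(\frac d{dt}\Big)\nabla\Phi(x)=0.$$

For real $\tau,\omega$, put $e_\tau(\omega)=\int_0^\tau e^{i\omega\sigma}d\sigma$. The frequency part of the criterion is

**(H2)** *There are finitely many $c_j\ge0$ and $\tau_j\in\mathbb R$ such that $M=1+\sum_jc_je_{\tau_j}$ satisfies*
$$\operatorname{Re}\,[W(i\omega)M(\omega)]>0\qquad\text{for all }\omega\ge0.$$

This function of $\omega$ is even and tends to $1$ at infinity. Under (H2) it is therefore bounded below on $\mathbb R$ by some $\delta>0$.

**THEOREM 2.1** *Let $D$ be invertible.*

a) *$L$ is optimizing if and only if (H1) and (H2) hold.*

b) *Assume (H1) and (H2). There is a constant $K$, depending only on $L$, such that the following holds for every $H$, every $\Phi\in\Gamma_0(H)$ and every trajectory.*

- b.1) *$|\dot X(t)|\le K|\dot X(s)|$ whenever $0<s\le t$.*
- b.2) *$\Phi(x(t))\to\inf\Phi\in[-\infty,+\infty[$.*
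- b.3) *If $S\neq\emptyset$, then $X(t)$ converges weakly to an equilibrium. For $z\in S$ and $t\ge1$,*
$$\Phi(x(t))-\min\Phi\le\frac{K|X(0)-X_z|^2}{t},\qquad|\dot X(t)|+|g(t)|\le\frac{K|X(0)-X_z|}{t},$$
*and both left-hand sides are $o(1/t)$.*
- b.4) *If $\Phi$ is even, then $X(t)$ converges strongly.*

c) *Assume that (H1) holds and (H2) fails.*

- c.1) *Some Lipschitz convex function with $S\ne\emptyset$, on a separable Hilbert space, has a trajectory with $|\dot x|\equiv1$ which violates Definition 2.1.*
- c.2) *There is $K$ such that, for every $T>0$, the indicator function of some finite-dimensional polytope has a trajectory with $|X(0)-X_z|\le K$ for some $z\in S$, and $|\dot X(T)|\ge1/K$.*

Part b) is proved in Section 3, and parts a) and c) in Section 4.

**EXAMPLE.** The system (ESD) is (LCD) for the potential $b^{-2}\Phi$, with $W=(s+a^2+b^2)/(s+b^2)$. The system (DIN) is (LCD) for the potential $\beta\Phi$, with $A=C=\alpha-1/\beta$ and $B=D=1/\beta$, so that $W=(s+\alpha)/(s+1/\beta)$. For $b\ne0$ and $\alpha,\beta>0$, both satisfy (H1) and (H2) with $M=1$. Hence, for convex $\Phi\in\mathcal C^2$ with $S\ne\emptyset$ and all $\alpha,\beta>0$, the solutions of (DIN) satisfy
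$$|\dot x(t)|+|\nabla\Phi(x(t))|=o(1/t).$$

## 3. Optimizing properties under the frequency condition

We begin with the quadratics $\Phi=\frac\lambda2|x|^2$, for which (LCD) is linear with characteristic polynomial $sP+\lambda Q$. Under (H1) the kernel of $L$ is a line. Convergence of all trajectories for all $\lambda\ge0$ thus amounts to

**(H3)** *The polynomials $P$ and $sP+\lambda Q$, $\lambda>0$, are Hurwitz.*

**LEMMA 3.1** *Assume (H1).*

(i) *If $i\omega W(i\omega)\notin\,]-\infty,0[$ for all $\omega>0$, then $sP+\lambda Q$ is Hurwitz for all $\lambda>0$.*

(ii) *(H2) implies (H3), $W(0)>0$ and $M(0)>0$.*

*Proof.* (i) For $\lambda>0$ there is no root on the imaginary axis, so the number of roots to its right does not depend on $\lambda$. As $\lambda\to+\infty$, $m$ roots tend to those of $Q$. The last one tends to $-\infty$, since the sum of the roots is $-\lambda$ plus a constant.

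(ii) If $i\omega W(i\omega)=-\lambda<0$, then $\operatorname{Re}[WM]=-\lambda\sum c_j(1-\cos\omega\tau_j)/\omega^2\le0$, contrary to (H2). So (i) applies. Letting $\lambda\to0$ places the roots of $P$ in the closed left half-plane, and (H2) excludes the imaginary axis. Hence $W(0)=P(0)/Q(0)>0$, and (H2) at $\omega=0$ gives $M(0)>0$. ∎

For the rest of this section we assume (H1) and (H2), and fix $M$. The letter $K$ denotes varying constants depending only on $L$ and $M$. For functions of time, $\|\cdot\|$ is the $L^2$ norm.

Given a regular trajectory, let $v=|\dot X(0)|$, and let $u=\dot x$ on $[0,+\infty[$ and $u=0$ on $]-\infty,0[$. If $u\in L^2$, let $\hat u$ be its unitary Fourier transform, with values in the complexification of $H$, and set
$$[u]^2=\int_{\mathbb R}\frac{\omega^2}{1+\omega^2}|\hat u(\omega)|^2d\omega.$$
Plancherel's theorem gives
$$\|u(\cdot+\sigma)-u\|\le K[u]\qquad(|\sigma|\le1).\tag{3}$$

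**LEMMA 3.2** *If $\Phi$ is bounded below, the trajectory is regular and $u\in L^2$, then*
$$\int_0^\infty|\dot X|^2\le K\big(\Phi(x(0))-\inf\Phi+v^2\big),\tag{4}$$
$$[u]\le Kv.\tag{5}$$

*Proof.* Extend $x$ and $g$ to $t<0$ by their values at $0$. By (2), $g=f-\mathcal Wu$, where $\mathcal W$ is the causal convolution with symbol $W(i\omega)$ and
$$f(t)=g(0)\quad(t<0),\qquad f(t)=-Be^{-tD}w(0)\quad(t\ge0).$$
Thus $|f(t)|\le Kv\min(1,e^{-\eta t})$ for some $\eta>0$ depending on $D$. Since $u$ vanishes for negative times, telescoping (3) gives $\|u\|_{L^2(n,n+1)}\le K(n+1)[u]$. Summing over $n\ge0$, we get
$$\int_0^\infty|f(s+\sigma)|\,|u(s)|\,ds\le K(1+|\sigma|)^2v[u]\qquad(\sigma\in\mathbb R).\tag{6}$$

For a bounded function $N$, write $I(N)=\int\operatorname{Re}[W(i\omega)N(\omega)]\,|\hat u|^2d\omega$. The chain rule and (6) give
$$I(1)=\int\langle f-g,u\rangle\le\Phi(x(0))-\inf\Phi+Kv[u].\tag{7}$$

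For all real $t$ and $\tau$, convexity gives
$$0\le\Phi(x(t-\tau))-\Phi(x(t))+\langle g(t),x(t)-x(t-\tau)\rangle=\int_0^\tau\langle g(t)-g(t-\sigma),u(t-\sigma)\rangle\,d\sigma.$$
We may integrate over $t\in\mathbb R$, since $g\in L^2(-|\tau|,+\infty)$. This yields
$$0\le\int_0^\tau\!\!\int_0^\infty\langle g(s+\sigma)-g(s),u(s)\rangle\,ds\,d\sigma.$$
Substituting $g=f-\mathcal Wu$ and using (6), we find
$$I(e_\tau-\tau)\le K(1+|\tau|)^3v[u].\tag{8}$$

Now $M=M(0)+\sum c_j(e_{\tau_j}-\tau_j)$ with $M(0)>0$. By (7) and (8),
$$\delta\|u\|^2\le I(M)\le M(0)\big(\Phi(x(0))-\inf\Phi\big)+Kv\|u\|.$$
Together with $\|w\|\le K(v+\|u\|)$, this proves (4).

To prove (5), we modify the multiplier so that it vanishes at $\omega=0$, which removes the need for (7). For $0<r\le1$, let
$$N_r=M-\frac{M(0)\,r}{r+i\omega}=\sum_jc_j(e_{\tau_j}-\tau_j)+M(0)\int_0^\infty r^2e^{-r\tau}(e_{-\tau}+\tau)\,d\tau.$$
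By (8), $I(N_r)\le K_rv[u]$. On the other hand,
$$(r^2+\omega^2)\operatorname{Re}[WN_r]=\omega^2\operatorname{Re}[WM]+r^2\operatorname{Re}[W(M-M(0))]-rM(0)\,\omega\operatorname{Im}W.$$
The functions $\operatorname{Re}[W(M-M(0))]$ and $\omega\operatorname{Im}W$ are smooth, even and bounded, and they vanish at $0$. Their moduli are therefore at most $K\omega^2$. For a small fixed $r$, the right-hand side is at least $\delta\omega^2/2$. Hence $\frac\delta2[u]^2\le I(N_r)\le Kv[u]$. ∎

We next remove the assumption $u\in L^2$. The first step is a continuation argument in the manner of Megretski and Rantzer (1997).

**LEMMA 3.3** *If $\Phi$ is bounded below, every regular trajectory satisfies $u\in L^2$, and hence (4) and (5).*

*Proof.* *Step 1.* Suppose that $\Phi$ is $\lambda$-strongly convex with a Lipschitz gradient. After a translation, its minimizer is $0$. For $\theta\in[0,1]$, let $\Phi_\theta=\theta\Phi+(1-\theta)\frac\lambda2|\cdot|^2$. The corresponding vector fields vanish at $0$ and have a common Lipschitz constant $\Lambda$. Call $\theta$ *good* if $\dot X\in L^2$ for all trajectories of $\Phi_\theta$. By Lemma 3.1, $0$ is good.

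Let $\theta$ be good. Apply (4) from time $t$, and use $\lambda|x|\le|g|$ and $y=w-hx$. This gives
$$J(t):=\int_t^\infty|X|^2\le K'|X(t)|^2=-K'J'(t),$$
with $K'$ independent of $\theta$. Also $J(t)\ge|X(t)|^2/(2\Lambda)$, because $|\dot X|\le\Lambda|X|$. Therefore $|X(t)|^2\le2\Lambda K'e^{-t/K'}|X(0)|^2$, and $|X(T)|\le\frac14|X(0)|$ for some $T$ independent of $\theta$.

The vector fields for $\theta$ and $\theta'$ differ by at most $2\Lambda|\theta-\theta'||X|$. By Gronwall's lemma there is $\varepsilon>0$, independent of $\theta$, such that all trajectories of $\Phi_{\theta'}$ satisfy $|X(T)|\le\frac12|X(0)|$ when $|\theta-\theta'|\le\varepsilon$. Such $\theta'$ are good. After finitely many steps, $1$ is good.

*Step 2.* In general, let $\Phi^\lambda$ be the Moreau envelope of $\Phi$ of index $\lambda$. Let $X_\lambda$ be the trajectory of $\Phi^\lambda+\frac\lambda2|\cdot-x(0)|^2$ starting from $X(0)$. At $x(0)$, this function exceeds its infimum by at most $\Phi(x(0))-\inf\Phi$, and its gradient has norm at most $|g(0)|$. By Step 1 and (4), $\|\dot X_\lambda\|$ is bounded independently of $\lambda$.

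Put $\gamma=\nabla\Phi^\lambda(x_\lambda)$, so that $\gamma\in\partial\Phi(x_\lambda-\lambda\gamma)$. By monotonicity and completion of squares,
$$\langle\gamma-g,x_\lambda-x\rangle\ge\lambda\langle\gamma-g,\gamma\rangle\ge-\tfrac\lambda4|g|^2,\qquad\langle x_\lambda-x(0),x_\lambda-x\rangle\ge-\tfrac14|x-x(0)|^2.$$
Consequently
$$\tfrac12\tfrac d{dt}|X_\lambda-X|^2\le\|L\|\,|X_\lambda-X|^2+\tfrac\lambda4\big(|g|^2+|x-x(0)|^2\big).$$
So $X_\lambda\to X$ locally uniformly as $\lambda\to0$, and $\dot X\in L^2$ by weak compactness. ∎

We shall use the corrected position $q=x-W(0)^{-1}BD^{-1}w$. By (2), it satisfies
$$W(0)\,\dot q=-g.\tag{9}$$

**PROPOSITION 3.1** *For every $\Phi\in\Gamma_0(H)$ and every regular trajectory,*
$$\sup_{t\ge0}|\dot X(t)|^2+\int_0^\infty|\dot w|^2\le K|\dot X(0)|^2.$$

*Proof.* On a bounded time interval, $X$ is also a trajectory of $\max(\Phi,\ell)$ for $\ell$ sufficiently negative. Since $K$ does not depend on the function, we may assume that $\Phi$ is bounded below. Then (5) holds.

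The function $\dot w+De^{-tD}w(0)$ is the image of $u$ under the convolution with symbol $i\omega(i\omega I+D)^{-1}h$. This symbol has norm at most $K|\omega|/\sqrt{1+\omega^2}$, so $\|\dot w\|\le Kv$.

Write $\Delta F(t)=F(t+1)-F(t)$ for $t\ge0$. The bound on $\dot w$ gives $\|\Delta w\|+\sup|\Delta w|\le Kv$. Then (2), (3) and (5) give $\|\Delta g\|\le Kv$. From (9) and $\langle\Delta g,\Delta x\rangle\ge0$, we obtain
$$\tfrac{W(0)}2\tfrac d{dt}|\Delta q|^2=-\langle\Delta g,\Delta q\rangle\le K|\Delta g|\,|\Delta w|.$$
Since $|\Delta q(0)|\le Kv$ by (1), both $|\Delta q|$ and $|\Delta x|$ stay below $Kv$. Using (3) again,
$$\int_t^{t+1}|u|^2=|\Delta x(t)|^2+\frac12\iint_{[t,t+1]^2}|u(s)-u(s')|^2\,ds\,ds'\le Kv^2.$$
Variation of constants in (2) now gives $\sup|w|\le Kv$. Hence $\int_t^{t+1}|\dot X|^2\le Kv^2$ for all $t\ge0$, and (1) turns this into the pointwise bound. ∎

*Proof of Theorem 2.1 b).* b.1) Apply Proposition 3.1 from time $s$.

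b.2) By (9),
$$\tfrac d{dt}\Phi(x)\le-W(0)^{-1}|g|^2+K|g||\dot w|\le K|\dot w|^2.$$
So $\Phi(x(t))$ has a limit in $[-\infty,+\infty[$, and
$$\Phi(x(t))\le\Phi(x(s))+K|\dot X(s)|^2\qquad(0<s\le t).\tag{10}$$
For every $z\in\operatorname{dom}\Phi$, (9) and convexity also give
$$\tfrac{W(0)}2\tfrac d{dt}|q-z|^2=\langle g,z-x\rangle+\langle g,x-q\rangle\le\Phi(z)-\Phi(x)+K|\dot X|^2.\tag{11}$$

If the limit is $-\infty$, we are done. Otherwise $X$ is, on $[1,+\infty[$, a trajectory of some $\max(\Phi,\ell)$, and Lemma 3.3 gives $\dot X\in L^2(1,+\infty)$. By (11), $\int_1^T(\Phi(x)-\Phi(z))$ is bounded above in $T$. The limit is therefore at most $\Phi(z)$, for every $z$.

b.3) Let $z\in S$, $R=|X(0)-X_z|$, $\varphi=\Phi(x)-\min\Phi$ and $E=\varphi+|\dot X|^2$.

We first show that $E(1)\le KR^2$. On $]0,1]$, (1) gives $|X-X_z|+|w|\le KR$. It follows that
$$\tfrac12\tfrac d{dt}|X-X_z|^2+\varphi\le KR^2,\qquad\dot\varphi=-|\dot x|^2-\langle Bw,\dot x\rangle\le-\tfrac12|\dot x|^2+KR^2.$$
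The first inequality provides $s\in\,]0,\frac12[$ with $\varphi(s)\le KR^2$. The second then gives $\varphi(1)+\int_{1/2}^1|\dot X|^2\le KR^2$, and (1) proves the claim.

Now (4), applied from time $1$, and (11) give $\int_1^\infty E\le KR^2$. By (10), b.1) and (4),
$$\varphi(t)+(t-s)|\dot X(t)|^2\le KE(s)\qquad(0<s\le t).$$
Integration over $s\in[t/2,t]$ gives, for $t\ge2$,
$$t\varphi(t)+t^2|\dot X(t)|^2\le K\int_{t/2}^tE.$$
The right-hand side is at most $KR^2$ and tends to $0$. For $1\le t\le2$, use $E(t)\le KE(1)$. Since $|g|\le K|\dot X|$, the rates follow.

By (11), $|q(t)-z|$ converges for each $z\in S$. As $w\to0$, so does $|x(t)-z|$. Every weak sequential cluster point of $x$ lies in $S$, by lower semicontinuity. These are the two hypotheses of the lemma of Opial (1967), so $x(t)\rightharpoonup x_\infty\in S$. Finally $y=w-hx\rightharpoonup-hx_\infty$.

b.4) We adapt the argument of Bruck (1975). Here $0\in S$, so $|x(t)|$ converges. Integrating (11) over $[t,T]$ with $z=-x(T)$ gives
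$$\tfrac{W(0)}2\big(|q(T)+x(T)|^2-|q(t)+x(T)|^2\big)\le T\varphi(T)+K\int_t^\infty|\dot X|^2.$$
Thus $4|x(T)|^2\le|x(t)+x(T)|^2+o(1)$ as $t\to+\infty$, uniformly in $T\ge t$. By the parallelogram law,
$$|x(t)-x(T)|^2\le2|x(t)|^2-2|x(T)|^2+o(1)\to0.$$
So $x$ converges strongly, and then so does $y$. ∎

## 4. Rotating trajectories and the necessity of the criterion

**LEMMA 4.1** *If (H1) holds and (H2) fails, there is a probability measure $\mu$ on $[0,+\infty[$ such that $\int\operatorname{Re}W(i\omega)\,d\mu=0$ and*
$$\rho(\tau):=\int\operatorname{Re}[W(i\omega)e_\tau(\omega)]\,d\mu(\omega)\le0\qquad\text{for all }\tau\in\mathbb R.\tag{12}$$

*Proof.* The functions $\operatorname{Re}W$ and $\operatorname{Re}[We_\tau]$ extend continuously to $[0,+\infty]$, with values $1$ and $0$ at infinity. Consider the convex cone generated by $\pm\operatorname{Re}W$ and all the $\operatorname{Re}[We_\tau]$. It contains no strictly positive function. Indeed, the value at infinity would force the coefficient of $\operatorname{Re}W$ to be positive, and dividing by it would give (H2).

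The Hahn–Banach and Riesz theorems therefore give a probability measure $\mu$ on $[0,+\infty]$ with the two stated properties. Since $\rho$ is differentiable and maximal at $0$,
$$0=\rho'(0)=\int_{[0,+\infty[}\operatorname{Re}W\,d\mu=-\mu(\{+\infty\}).\qquad∎$$

*Proof of Theorem 2.1 c).* c.1) Regard $H=L^2(\mu;\mathbb C)$ as a real Hilbert space. Define the following functions of $\omega$:
$$x(t)=e_t(\omega),\qquad w(t)=(i\omega I+D)^{-1}h\,e^{i\omega t},\qquad g(t)=-W(i\omega)e^{i\omega t},\tag{13}$$
and let $y=w-hx$. The curves $x$ and $w$ are $\mathcal C^1$ and satisfy (2). Moreover $|\dot x|\equiv1$, $|g|$ is constant, and
$$\langle g(t),x(s)-x(t)\rangle=\rho(t-s)\le0.\tag{14}$$
Hence
$$\Psi(\zeta)=\sup_{t\in\mathbb R}\langle g(t),\zeta-x(t)\rangle$$
is a finite Lipschitz convex function, with $\Psi(x(t))=0$ and $g(t)\in\partial\Psi(x(t))$. So $(x,y)$ is a trajectory of $\max(\Psi,-\kappa)$ for every $\kappa\ge0$.

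Suppose first that $\int\omega^{-2}d\mu=+\infty$, which includes the case of an atom at $0$. The mean of $|e_t(\omega)|^2$ over $t\in[0,T]$ tends to $2/\omega^2$. By Fatou's lemma $x$ is unbounded, so it does not converge weakly. The function $\Phi=\max(\Psi,0)$ has the minimizer $x(0)$ and settles this case.

Suppose now that $\int\omega^{-2}d\mu<+\infty$. Put
$$z=\frac i\omega\in H,\qquad\kappa=\int\frac{\operatorname{Im}W}{\omega}\,d\mu,\qquad G(t)=\operatorname{Re}\int\frac{We^{i\omega t}}{\omega^2}\,d\mu.$$
Direct computation gives $\langle g(t),z-x(t)\rangle=-\kappa$ for all $t$, and $G'=-\rho-\kappa$. Since $G$ is bounded and $\rho\le0$, we have $\kappa\ge0$.

- If $\kappa>0$, then $\Phi=\max(\Psi,-\kappa)$ attains its minimum $-\kappa$ at $z$, whereas $\Phi(x(t))\equiv0$.
- If $\kappa=0$, then $G$ is nondecreasing. Its means over $[0,T]$ and $[-T,0]$ tend to $0$, so $G\equiv0$. By uniqueness of Fourier transforms of measures, $W(i\omega)=0$ $\mu$-almost everywhere. Replace $\mu$ by the Dirac mass at one such $\omega>0$. Then (13) is a circular trajectory of $\Phi=0$.

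c.2) Keep the trajectory (13). Let $\Pi_n$ be the convex hull of the points $x(j/n)$, $0\le j\le n(T+1)$. Let $X_n$ be the trajectory of its indicator function starting from $X(0)$. By uniqueness, the components of $X_n$ stay in the finite-dimensional span of $\Pi_n$ and the components of $y(0)$. The point $z=x(0)=0$ is a minimizer, and $|X(0)-X_z|$ does not depend on $n$ or $T$.

We have $|\dot X_n(0)|\le|LX(0)|$. By (1), the subgradients $g_n$ are bounded on $[0,T+1]$, uniformly in $n$. On that interval $\operatorname{dist}(x(t),\Pi_n)\le1/n$, so $\langle g_n,x_n-x\rangle\ge-|g_n|/n$. Also $\langle g,x_n-x\rangle\le0$ by (14). Gronwall's lemma gives $X_n\to X$ uniformly on $[0,T+1]$. Lower semicontinuity of length and (1) yield
$$1\le\liminf_n\int_T^{T+1}|\dot x_n|\le e^{\|L\|}\liminf_n|\dot X_n(T)|.$$
It remains to take $n$ large. ∎

*Proof of Theorem 2.1 a).* Sufficiency follows from b). Conversely, let $L$ be optimizing and take $H=\mathbb R$.

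For the indicator function of $\{0\}$, every solution of $\dot y+Dy=0$ converges. Its limit lies in $\ker D=\{0\}$, so the eigenvalues of $D$ have positive real parts.

For $\Phi=\frac12(x-1)^2$, the limit of a trajectory is an equilibrium $(1,y_\infty)$. Thus $A+By_\infty=0$ and $C+Dy_\infty=0$, whence $A=BD^{-1}C$.

This proves (H1), and (H2) follows from c.1). ∎

## 5. When quadratic functions decide

By Lemma 3.1, every optimizing matrix satisfies (H3). The converse is an analogue of the Kalman problem in control theory. For general scalar feedback systems, that problem has a positive answer up to order three and a negative one from order four (see Fitts, 1966, Barabanov, 1988). For (LCD), whose order is $m+1$, the positive answer extends to order four and holds in every Hilbert space.

**THEOREM 5.1** a) *If $m\le3$, then $L$ is optimizing if and only if (H1) and (H3) hold.*

b) *For every $m\ge4$, some $L$ satisfying (H1) and (H3) has a nonconstant periodic trajectory for a Lipschitz convex function on $\mathbb R^4$ with $S\ne\emptyset$.*

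*Proof.* a) Assume (H1) and (H3), suppose that (H2) fails, and take $\mu$ from Lemma 4.1. As $\tau\to+\infty$, $\rho(\tau)/\tau\to W(0)\mu(\{0\})$. Since $W(0)>0$, we get $\mu(\{0\})=0$.

Multiplying $P$ and $Q$ by $(s+1)^{3-m}$, we may assume that both are cubic. Write
$$P(i\omega)Q(-i\omega)=U(\xi)-i\omega V(\xi),\qquad\xi=\omega^2.$$
Here $U$ is a real monic cubic with $U(0)>0$, and $V$ is real of degree at most $2$. At a positive root of $U$ we have $i\omega W(i\omega)=\xi V(\xi)/|Q(i\omega)|^2$. So (H3) forces $V>0$ at every positive root of $U$.

Let $\nu$ be the image of $|Q(i\omega)|^{-2}\mu$ under $\omega\mapsto\omega^2$. It is a nonzero measure on $]0,+\infty[$ which integrates cubic polynomials. By (12),
$$\rho(\tau)+\rho(-\tau)=2\int V(\xi)\big(1-\cos\tau\sqrt\xi\big)\,d\nu\le0.$$
First average this inequality over $\tau\in[0,T]$ and let $T\to+\infty$. Then, separately, divide it by $\tau^2$ and let $\tau\to0$. Together with $\int\operatorname{Re}W\,d\mu=0$, this gives
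$$\int V\,d\nu\le0,\qquad\int\xi V\,d\nu\le0,\qquad\int U\,d\nu=0.\tag{15}$$

If $U\ge0$ on $]0,+\infty[$, then $\nu$ is carried by the roots of $U$. There $V>0$, which contradicts (15).

Otherwise $U=(\xi+r)(\xi-\xi_1)(\xi-\xi_2)$ with $r>0$ and $0<\xi_1<\xi_2$. Choose $0<\varepsilon<\min_kV(\xi_k)$, and a real affine function $\ell$ with $\ell(\xi_k)^2=V(\xi_k)-\varepsilon$ for $k=1,2$. Then $V-\varepsilon-\ell^2=c\,(\xi-\xi_1)(\xi-\xi_2)$ for some real $c$. Hence
$$(\xi+r)V-cU=(\xi+r)(\varepsilon+\ell^2)>0\qquad\text{on }]0,+\infty[.$$
Integrating against $\nu$ again contradicts (15). So (H2) holds.

b) We use two frequencies in rational ratio, as in the phase limitations of Heath, Carrasco and Zhang (2021). Take
$$P=(s^2+9s+18)(s^2+s+54),\qquad Q=(s^2+s+18)^2.$$
For $m>4$, multiply both by $(s+1)^{m-4}$. These polynomials are Hurwitz.

At $s=i\omega$ with $\omega>0$, the ratio $(s^2+9s+18)/(s^2+s+18)$ has positive real part. The ratio $(s^2+s+54)/(s^2+s+18)$ has negative imaginary part. So $W(i\omega)$ has an argument in $]-3\pi/2,\pi/2[$, and $i\omega W(i\omega)$ is never a negative real number. Lemma 3.1 (i) gives (H3).

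Next,
$$W(3i)=\tfrac3{25}(93+74i),\qquad W(6i)=\tfrac3{25}(-24+7i).$$
Let $\mu$ give mass $8/39$ to $\omega=3$ and $31/39$ to $\omega=6$. Then
$$\rho(\tau)=\tfrac1{975}(1-\cos3\tau)\,(744\sin3\tau-217\cos3\tau-809).$$
This is nonpositive, because $744^2+217^2=775^2$. Hence (13) is a nonconstant periodic trajectory of $\max(\Psi,0)$ in $L^2(\mu;\mathbb C)\simeq\mathbb R^4$. ∎

**EXAMPLE.** For positive coefficients, consider the third-order equation
$$\dddot x+\alpha_1\ddot x+\alpha_0\dot x+\Big(\frac{d^2}{dt^2}+\beta_1\frac d{dt}+\beta_0\Big)\nabla\Phi(x)=0.$$
Condition (H3) reads $(\alpha_1+\lambda)(\alpha_0+\lambda\beta_1)>\lambda\beta_0$ for all $\lambda>0$. The associated coupling is therefore optimizing exactly when
$$\sqrt{\beta_0}-\sqrt{\alpha_0}<\sqrt{\alpha_1\beta_1}.$$
The plain energy estimate, which corresponds to $M=1$, covers only the band $|\sqrt{\beta_0}-\sqrt{\alpha_0}|<\sqrt{\alpha_1\beta_1}$.

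**REMARKS.** 1. The order $1/t$ of the uniform bounds in Theorem 2.1 b.3) is optimal for every optimizing $L$. For small $\sigma>0$, the function $\Phi=\frac12\sigma W(-\sigma)x^2$ on $\mathbb R$ has the trajectory $e^{-\sigma t}\big(1,-(D-\sigma I)^{-1}C\big)$. At $t=1/\sigma$, both its value and its speed are of order $1/t$.

2. The necessity of (H2) concerns all Hilbert spaces at once. For $m\ge4$ we do not determine which couplings work in one fixed dimension. In the related problem of absolute stability with a scalar nonlinearity, multipliers are known not to be necessary (Kharitenko, 2026).

## References

ALVAREZ, F., ATTOUCH, H., BOLTE, J. and REDONT, P. (2002) A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, **81**, 747–779.

ATTOUCH, H., BOLTE, J. and REDONT, P. (2002) Optimizing properties of an inertial dynamical system with geometric damping. Link with proximal methods. *Control and Cybernetics*, **31**, No. 3.

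ATTOUCH, H., BOŢ, R.I., HULETT, D.A. and NGUYEN, D.-K. (2025) Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling. arXiv:2504.15852.

ATTOUCH, H., MAINGÉ, P.-E. and REDONT, P. (2012) A second-order differential system with Hessian-driven damping; application to non-elastic shock laws. *Differential Equations and Applications*, **4**, 27–65.

BARABANOV, N.E. (1988) On the Kalman problem. *Siberian Math. J.*, **29**, 333–341.

BRÉZIS, H. (1973) *Opérateurs maximaux monotones.* Mathematics Studies 5, North-Holland.

BRUCK, R.E. (1975) Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, **18**, 15–26.

FAZLYAB, M., RIBEIRO, A., MORARI, M. and PRECIADO, V.M. (2018) Analysis of optimization algorithms via integral quadratic constraints: nonstrongly convex problems. *SIAM J. Optim.*, **28**, 2654–2689.

FITTS, R.E. (1966) Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control*, **11**, 553–556.

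HEATH, W.P., CARRASCO, J. and ZHANG, J. (2021) Phase limitations of multipliers at harmonics. arXiv:2109.00744.

KHARITENKO, A. (2026) Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599.

KHARITENKO, A. and SCHERER, C.W. (2022) On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

LESSARD, L., RECHT, B. and PACKARD, A. (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, **26**, 57–95.

MEGRETSKI, A. and RANTZER, A. (1997) System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, **42**, 819–830.

OPIAL, Z. (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, **73**, 591–597.

O'SHEA, R.P. (1967) An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Trans. Automat. Control*, **12**, 725–731.

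PASECHNYUK-VILENSKY, D. and TAKÁČ, M. (2026) Two answers on heavy-ball dynamics. arXiv:2610.09912.

ZAMES, G. and FALB, P.L. (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, **6**, 89–108.
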